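# An error catastrophe for large Hebbian infomax networks with synaptic leaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hebbian update meant for one synapse may leak in part to others. Such leaks have long been suspected of bounding the size of a learning network, much as copying errors bound the length of a genome in Eigen's theory. A single linear neuron generically has no error threshold. Simulations of small Bell–Sejnowski (infomax) networks do show one: at a critical leak the weights stop converging and begin to oscillate.

We determine this threshold for the averaged infomax rule in the limit of many neurons. We assume independent, identically distributed symmetric sources in random orientation, a stability coefficient $1<\beta\le3$, and two conditions on the input covariance and the leaks, which we verify for Gaussian mixing and for a range of power-law spectra. The threshold is $r=2(\sqrt\beta-1/\sqrt\beta)$, where $r$ measures the leaks as amplified by the input correlations. Below it, an attracting equilibrium separates the sources. Above it, no equilibrium does. For the cubic rule above this threshold, and for the logistic rule with Laplacian sources above $r=\sqrt2$, there is no equilibrium at all and every trajectory rotates forever. For $n$ sources, Gaussian mixing and short-range leaks of total size $1-Q$, the limiting probability that a separating attractor exists is $e^{-\tau-\tau^2/2}$, where $\tau$ is an explicit multiple of $n(1-Q)$. The critical size is thus inversely proportional to the error, as in Eigen's law.

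## 1 Introduction to the model and earlier work

Consider $n$ neurons that receive the same $n$ inputs $x=Ms$. The vector $s$ consists of independent sources, and $M$ is an unknown invertible mixing matrix. The outputs are $u=Wx$, and the network must adjust $W$ until each output reproduces a different source. The infomax rule of Bell and Sejnowski [BS], with leaks inserted in its Hebbian term as in [CA], is

$$W\ \longmapsto\ W+\gamma\left[W^{-\top}-f(u)\,x^\top T\right].$$

Here $f$ acts on each coordinate. The error matrix $T$ distributes each update among the synapses of a neuron, and its diagonal entry $Q$ is called the quality. We study the averaged equation, on the set of invertible matrices:

$$\dot W=W^{-\top}-\mathbb E\left[f(Wx)\,x^\top\right]T. \tag{1}$$

Our standing assumptions are these:

- The sources have a common symmetric law, with variance one and all moments finite. The input covariance is then $C=MM^\top$.
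- The function $f$ is odd, strictly increasing and $C^2$, and $f''$ grows at most polynomially.
- $T$ is symmetric and $\frac12I\le T\le I$. This covers every symmetric stochastic matrix with $Q\ge\frac34$.

There is a unique $a>0$ with $\mathbb E[as_1f(as_1)]=1$. Replacing $f(u)$ by $af(au)$ only rescales $W$ and time, so we normalize $\mathbb E[s_1f(s_1)]=1$. Then $W=M^{-1}$ is an equilibrium when $T=I$. Put

$$\beta=\mathbb E f'(s_1),\qquad c=\frac{(\beta-1)^2}{2\beta},\qquad r_*=\sqrt{8c}=2\left(\sqrt\beta-\frac1{\sqrt\beta}\right).$$

We assume throughout that $1<\beta\le3$. The lower bound is the classical condition for stability without leaks [ACC]. Both bounds hold in the two standard cases (Lemma 2.3):

- the *cubic rule*, in which $f$ is a multiple of $u^3$ and $\mathbb Es_1^4<3$;
- the *logistic rule*, in which $f(u)=a\tanh(au/2)$ and the sources are Laplacian.

We call $W$ *$\eta$-separating* if, for some signed permutation matrix $P$, every row of $PWM-I$ has length at most $\eta$.

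Our question comes from [X]. That paper inserted an error matrix into Oja's rule [O], compared three geometries of leaks, and asked whether a threshold like Eigen's [E] limits the size of a working network. For the Oja neuron, it was later concluded that performance degrades smoothly at each finite size [RCA], with bifurcations only for special inputs [RA].

Cox and Adams [CA] then simulated the network above for small $n$. They found an abrupt onset of oscillations, at a leak that varied widely between random mixing matrices and tended to be smaller for poorly conditioned ones. In work on a one-neuron rule, they asked how $M$ and $n$ set such thresholds [CA1]. Elliott [El] analyzed bifurcations in nonlinear one-neuron models, and found critical leaks that depend strongly on the number and the statistics of the inputs. A different limit on size, due to learning time rather than leaks, is discussed in [B]. We know of no earlier proof or formula for the threshold of (1).

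The purpose of this paper is to supply both for large networks. Section 2 gives a criterion for perpetual rotation that is valid at every size. Section 3 states the sharp threshold. Section 4 turns it into a size limit for the three geometries of [X], and Section 5 constructs the attractor below the threshold.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $K$ denotes constants independent of $n$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 A dynamical analysis of the network

We first check that the weights can neither explode nor degenerate.

**Lemma 2.1.** *Every solution of (1) exists for all $t\ge0$ and stays in a compact set of invertible matrices.*

*Proof.* We have

$$\frac{d}{dt}\operatorname{tr}(WT^{-1}W^\top)=2\operatorname{tr}T^{-1}-2\sum_i\mathbb E[u_if(u_i)].$$

Now $uf(u)\ge f(1)(|u|-1)$, and $\sum_i\mathbb E|u_i|$ is a norm of $W$. So the right side is negative for large $W$, and $W$ is bounded. Hence there is $A>0$ with $\frac d{dt}|W\xi|^2\ge2-A|W\xi|$ for all unit vectors $\xi$. It follows that $|W\xi|\ge\min(|W(0)\xi|,2/A)$. □

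Let $G=WM$ be the map from sources to outputs. For $g\in\mathbb R^n$, let $\varphi(g)=\mathbb E[f(g\cdot s)s]$. Let $\Phi(G)$ be the matrix obtained by applying $\varphi$ to each row $g_i$ of $G$. Then (1) reads

$$\dot G=\left(G^{-\top}N-\Phi(G)\right)B,\qquad B=M^\top TM,\quad N=M^\top T^{-1}M^{-\top}. \tag{2}$$

The equilibria are therefore the solutions of

$$G^\top\Phi(G)=N. \tag{3}$$

The left side of (3) involves neither $M$ nor $T$. We show that it is confined to a fixed convex cone.

For $g\neq0$, put $d=\mathbb Ef'(g\cdot s)$. For each $j$ with $g_j\ne0$, put $d_j=\varphi_j(g)/g_j$, which is positive because $f$ is strictly increasing. Define

$$\chi(g)=\frac1{2d}\sum_{j:\,g_j\neq0}\frac{(d_j-d)^2}{d_j},$$

with $\chi=\infty$ if $d=0$.

**Lemma 2.2.** *Suppose every row of $G$ has $\chi\le\bar c$, and let $\Psi=G^\top\Phi(G)$. Then for all $z\in\mathbb C^n$,*

$$|z^*\Psi z|-\operatorname{Re}z^*\Psi z\ \le\ \bar c\sum_j\Psi_{jj}|z_j|^2. \tag{4}$$

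*Proof.* Fix a row $g$, and put $y_1=\sum_jg_jz_j$ and $y_2=\sum_j\varphi_j(g)z_j$. The inequality $2d|y_1y_2|\le d^2|y_1|^2+|y_2|^2$, followed by Cauchy–Schwarz, gives

$$|\bar y_1y_2|-\operatorname{Re}\bar y_1y_2\le\frac{|y_2-dy_1|^2}{2d}=\frac1{2d}\Big|\sum_j(d_j-d)g_jz_j\Big|^2\le\chi(g)\sum_jg_j\varphi_j(g)|z_j|^2 .$$

The number $z^*\Psi z$ is the sum of $\bar y_1y_2$ over the rows, and $\zeta\mapsto|\zeta|-\operatorname{Re}\zeta$ is subadditive. Summing gives (4). □

**Lemma 2.3.**

*(i) There is $\eta_0>0$, independent of $n$, such that $\chi(g)\le c+K\eta$ whenever $|g\mp e_j|\le\eta\le\eta_0$.*

*(ii) For the cubic rule, $1<\beta\le3$ and $\chi(g)\le c$ for all $g\ne0$.*

*(iii) For the logistic rule, $1<\beta\le2$ and $\chi(g)\le\frac14$ for all $g\neq0$.*

*Proof.* (i) Khintchine's inequality gives $\|g\cdot s\|_{L^p}\le K_p|g|$. Hence $d=\beta+O(\eta)$ and $d_j=1+O(\eta)$. For $k\ne j$, Taylor's formula in $g_ks_k$ gives $d_k-d=O(|g_k|)$. So the $j$-th term contributes $c+O(\eta)$ to $\chi$, and the others together contribute $O(\eta^2)$.

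(ii) Let $k=3-\mathbb Es_1^4\in(0,2]$, so that $\beta=3/(3-k)$. By homogeneity we may take $|g|=1$. Up to a common factor, $d=3$ and $d_j=3-kg_j^2$. Therefore

$$\chi=\frac16\sum_j\frac{k^2g_j^4}{3-kg_j^2}\le\frac{k^2}{6(3-k)}=c.$$

(iii) We have $f'(u)=\int_0^\infty\cos(\xi u)h(\xi)\,d\xi$, where $h$ is a positive multiple of the decreasing function $\xi/\sinh(\pi\xi/a)$. The sources have characteristic function $\ell(\xi)=(1+\xi^2/2)^{-1}$, and $\ell'=-\xi\ell^2$. With $P(\xi)=\prod_k\ell(g_k\xi)$, this gives

$$d=\int_0^\infty hP\,d\xi,\qquad d_j=\int_0^\infty hP\,\ell(g_j\xi)\,d\xi .$$

Since $\sum_j(1-\ell(g_j\xi))=-\xi P'/(2P)$, integration by parts yields

$$\sum_j(d-d_j)=\frac12\int_0^\infty(h+\xi h')P\,d\xi\le\frac d2 .$$

The numbers $\epsilon_j=1-d_j/d$ are thus positive, with sum at most $\frac12$. So $\chi=\frac12\sum\epsilon_j^2/(1-\epsilon_j)\le\frac14$. At $g=e_1$ we have $\epsilon_1=1-1/\beta$, which gives the bounds on $\beta$. □

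**Theorem 2.4.** *Suppose that $\chi(g)\le\bar c$ for all $g\neq0$, and that $N$ violates (4) for some $z$. Then (1) has no equilibrium and no convergent solution. Moreover, there is an antisymmetric matrix $\Omega$ such that every solution satisfies*

$$\liminf_{t\to\infty}\frac1t\int_0^t\operatorname{tr}(\Omega W^\top\dot W)\,dt'\ \ge\ 1 .$$

*Proof.* The first assertion follows from (3) and Lemmas 2.1 and 2.2. For the second, let $\alpha$ be an argument of $z^*Nz$, and define a real linear functional by

$$\mathcal A(\Psi)=\operatorname{Re}\left[(e^{-i\alpha}-1)z^*\Psi z\right]-\bar c\sum_j\Psi_{jj}|z_j|^2 .$$

Then $\mathcal A(N)>0$, while $\mathcal A(G^\top\Phi(G))\le0$ for every invertible $G$. By (2),

$$N-G^\top\Phi(G)=M^\top W^\top\dot WMB^{-1}.$$

Apply $\mathcal A/\mathcal A(N)$ to both sides. We obtain a fixed real matrix $H$ with $\operatorname{tr}(HW^\top\dot W)\ge1$ everywhere. The symmetric part of $H$ contributes $\frac12\frac d{dt}\operatorname{tr}(HW^\top W)$, whose integral is bounded by Lemma 2.1. Take $\Omega$ to be the antisymmetric part. □

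The integral is a fixed combination of the signed areas swept by the points $(W_{ij},W_{ik})$. This is what we mean when we say that the weights *rotate forever*.

**Conclusion.** For both standard rules, the weights rotate forever once $N$ leaves the cone (4). Leaks alone cannot cause this: if $T$ commutes with $C$, then $N$ is symmetric positive definite and satisfies (4).

## 3 An extension to large networks

We now show that the obstruction (4) is asymptotically the only one. Write

$$T^{-1}=m(I+E),\qquad \operatorname{tr}E=0,$$

and assume $E\neq0$. Then $N=m(I+\Delta)$, where $\Delta=M^\top EM^{-\top}$. We define the *effective error*

$$r=\|\Delta\|=\|C^{1/2}EC^{-1/2}\| .$$

For each $n$, fix $C$ and $T$. Let $M=C^{1/2}O$, where $O$ is a Haar distributed orthogonal matrix. The numbers $r$ and $\|\Delta\|_F$ do not depend on $O$. We use two conditions:

$$\text{(A)}\quad\|C^{1/2}E\|\,\|C^{-1/2}E\|=o(r^2),\qquad\qquad\text{(B)}\quad m\to1\ \text{ and }\ \|\Delta\|_F=o(n^{1/4}).$$

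Condition (A) says that the effective error comes from leaks between input directions of very different variances. Condition (B) limits the number of directions that are strongly affected.

**Theorem 3.1.** *Assume (A).*

*(a) Suppose that (B) holds and $r\to r_\infty<r_*$. Then for every $\eta>0$, with high probability, (1) has an $\eta$-separating equilibrium $W$ that is a hyperbolic attractor. It can be chosen so that, for unit vectors $v$ with $|\Delta v|=r$, the angle between $v$ and $WMv$ tends in probability to the solution $\theta\in[0,\pi/2)$ of*

$$r_\infty^2=4c\sin^2\theta\,(2+c\cos^2\theta). \tag{5}$$

*(b) For every $\epsilon>0$ there is $\eta>0$ with the following property. If $\liminf r\ge r_*+\epsilon$, then with high probability (1) has no $\eta$-separating equilibrium, stable or not.*

*(c) Suppose that $\liminf r>r_*$ for the cubic rule, or $\liminf r>\sqrt2$ for the logistic rule. Then with high probability (1) has no equilibrium at all, and every solution rotates forever.*

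The matrix $B$ sets the rates in (2). The next lemma says that $\Delta$ carries slow directions into fast ones.

**Lemma 3.2.** *Under (A) there are $\lambda_\pm>0$, independent of $O$ and with $\lambda_-/\lambda_+\to0$, for which the following holds. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $B$ on $(0,\lambda_-]$ and $[\lambda_+,\infty)$. Then $\Delta_0=\Pi_+\Delta\Pi_-$ satisfies $\|\Delta-\Delta_0\|=o(r)$.*

*Proof.* The matrix $T^{1/2}MB^{-1/2}$ is orthogonal. Hence

$$y_1:=\|\Delta B^{1/2}\|\le\|C^{1/2}E\|,\qquad y_2:=\|B^{-1/2}\Delta\|\le\sqrt2\,\|C^{-1/2}E\|.$$

Put $\epsilon^4=y_1y_2/r^2$, which tends to zero. Let $\lambda_-=(y_1/\epsilon r)^2$ and $\lambda_+=(\epsilon r/y_2)^2$, so that $\lambda_-/\lambda_+=\epsilon^4$. Then $\|\Delta(I-\Pi_-)\|\le y_1/\sqrt{\lambda_-}=\epsilon r$ and $\|(I-\Pi_+)\Delta\|\le y_2\sqrt{\lambda_+}=\epsilon r$. □

*Proof of Theorem 3.1 (b) and (c).* Each $\Delta_{jj}$ is a $2r$-Lipschitz function of the uniform unit vector $Oe_j$, with mean $\operatorname{tr}\Delta/n=0$. By concentration on the sphere, $\max_j|\Delta_{jj}|=o(r)$ with high probability.

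Let $r_0=\|\Delta_0\|=(1+o(1))r$, and choose unit vectors $v,v'$ with $\Delta_0v=r_0v'$. For large $n$ they are orthogonal, and $\Delta_0v'=0$. As $z$ runs over the unit vectors of their complex span, $\zeta=z^*(I+\Delta_0)z$ fills the disc $|\zeta-1|\le r_0/2$.

If $r_0\le4$, choose $\zeta$ on the boundary of this disc with $|\zeta|=1$. Then $|\zeta|-\operatorname{Re}\zeta=r_0^2/8$. If $r_0>4$, choose $\zeta=1-r_0/2$. Then $|\zeta|-\operatorname{Re}\zeta\ge r_0/2$. In both cases,

$$z^*Nz/m=\zeta+o(r),\qquad\sum_jN_{jj}|z_j|^2/m=1+o(r).$$

So for any $\bar c\le1$ with $\liminf r>\sqrt{8\bar c}$, the matrix $N$ violates (4) with high probability.

For (b), note that $c\le\frac23$. Take $\bar c=c+K\eta$ with $\eta$ small, and use (3) with Lemmas 2.2 and 2.3(i). For (c), take $\bar c=c$ or $\bar c=\frac14$ and use Theorem 2.4. □

Part (a) is proved in Section 5.

## 4 The error matrix and the critical size

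We use the three geometries of [X]. In each of them $T=QI+(1-Q)L$, where $L$ is symmetric and stochastic with zero diagonal, and $\frac34\le Q<1$.

<u>Error model 1:</u> The synapses lie on a ring and leak equally to their two neighbors. Here $\operatorname{tr}L^2/n=\frac12$ for $n\ge3$.

<u>Error model 2:</u> On the same ring, the leak at distance $k$ is proportional to $2^{-k}$. Here $\operatorname{tr}L^2/n\to\frac16$.

<u>Error model 3:</u> Each synapse leaks equally to all the others.

For each model, define a scaled size $\tau_n$ and a function $p$:

| Model | $\tau_n$ | $p(\tau)$ |
|---|---|---|
| 1 | $n(1-Q)/(\sqrt2\,r_*)$ | $e^{-\tau-\tau^2/2}$ |
| 2 | $n(1-Q)/(\sqrt6\,r_*)$ | $e^{-\tau-\tau^2/2}$ |
| 3 | $\sqrt n\,(1-Q)/r_*$ | $\operatorname{erfc}(\tau/\sqrt2)$ |

**Theorem 4.1.** *Let $M$ have independent, identically distributed centered Gaussian entries. Let $n\to\infty$, with $Q=Q_n$ such that $\tau_n\to\tau\in[0,\infty]$. Let $p_n(\eta)$ be the probability that (1) has an $\eta$-separating hyperbolic attracting equilibrium. Then*

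$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ |p_n(\eta)-p(\tau)|=0 .$$

*For the cubic rule, the probability that there is no equilibrium and every solution rotates forever tends to $1-p(\tau)$. For the logistic rule, this probability is at least $1-p(r_*\tau/\sqrt2)-o(1)$. In particular, for both rules it tends to one when $Q$ is fixed.*

For power-law inputs, the critical size is deterministic.

**Theorem 4.2.** *Let $C$ have eigenvalues $j^{-\alpha}$, $1\le j\le n$, where $\alpha>\frac12$, and Haar distributed eigenvectors independent of $O$. Let $k=2$ in model 1 and $k=6$ in model 2, and put*

$$n_c=\left(\frac{k(\alpha+1)\,r_*^2}{(1-Q)^2}\right)^{1/\alpha}.$$

*Let $Q\to1$ and $n\to\infty$. If $\limsup n/n_c<1$, then for every $\eta>0$ an $\eta$-separating hyperbolic attracting equilibrium exists with high probability. If $\liminf n/n_c>1$, then for some $\eta>0$, with high probability, there is no $\eta$-separating equilibrium. For the cubic rule there is then no equilibrium at all.*

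Both theorems rest on the following computation. Put $\delta^2=\operatorname{tr}E^2/n$.

**Lemma 4.3.** *Let $C=O_1\Sigma^2O_1^\top$, with $\Sigma$ positive diagonal and $O_1$ Haar distributed. Suppose that*

$$\|E\|\le K\delta,\qquad n\|\Sigma\|^2\le K\|\Sigma\|_F^2,\qquad\|\Sigma^{-1}\|_F=o(n^{1/4})\|\Sigma^{-1}\|.$$

*Then, in probability, (A) holds, $\|\Delta\|_F=o(n^{1/4})\,r$, and*

$$r=(1+o(1))\,\delta\,\|\Sigma\|_F\|\Sigma^{-1}\|/\sqrt n .$$

*Proof.* Put $\tilde E=O_1^\top EO_1$, $H=\tilde E\Sigma^2\tilde E$ and $h=\delta^2\|\Sigma\|_F^2/n$. Then $\Delta^\top\Delta$ is orthogonally similar to $\Sigma^{-1}H\Sigma^{-1}$.

By sign symmetry, $\mathbb EH_{jk}=0$ for $j\neq k$. We also have $\sum_k\mathbb E\tilde E_{jk}^2=\delta^2$ and $\mathbb E\tilde E_{jj}^2=2\delta^2/(n+2)$, and the off-diagonal entries of $\tilde E$ share one law. Hence $\mathbb EH_{jj}=h(1+O(1/n))$.

Each $H_{jk}$ is a Lipschitz function of $O_1$, with constant at most $4\|E\|^2\|\Sigma\|^2\le Kh$. Since $E$ commutes with a reflection, we may take $O_1\in SO(n)$. On that group, a $1$-Lipschitz function has variance $O(1/n)$ [M, Chapter 5]. Therefore

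$$\mathbb E\,\|\Sigma^{-1}(H-hI)\Sigma^{-1}\|_F^2\le Kh^2\|\Sigma^{-1}\|_F^4/n=o\left(h^2\|\Sigma^{-1}\|^4\right).$$

This gives the formula for $r$. The bound on $\|\Delta\|_F$ follows from $\mathbb E\|\Delta\|_F^2\le Kh\|\Sigma^{-1}\|_F^2$.

Finally, $\varkappa=\|\Sigma\|\|\Sigma^{-1}\|\to\infty$, because $\|\Sigma\|\|\Sigma^{-1}\|_F\ge\sqrt n$. The left side of (A) is at most $K\delta^2\varkappa$, whereas $r^2$ has order $\delta^2\varkappa^2$. □

The hypothesis on $E$ holds in models 1 and 2. Indeed, the eigenvalues of $T^{-1}$ are the images of those of $L$ under $l\mapsto(Q+(1-Q)l)^{-1}$. On $[-1,1]$, the slope of this map lies between $1-Q$ and $4(1-Q)$ in absolute value. So $\|E\|$ and $\delta$ both have order $1-Q$, and

$$\delta\sim(1-Q)\sqrt{\operatorname{tr}L^2/n}\qquad\text{as }Q\to1. \tag{6}$$

We will apply Theorem 3.1 conditionally on $C$. Since it holds along every deterministic sequence and subsequence, it holds uniformly whenever the $o(\cdot)$ terms in (A) and (B) obey fixed bounds and $r$ stays away from the relevant threshold. It is therefore enough to verify (A) and (B) in probability.

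*Proof of Theorem 4.1.* Scaling $M$ only rescales $W$ and time, so let its entries have variance $1/n$. Then $M=C^{1/2}O$ and $C=O_1\Sigma^2O_1^\top$, with $\Sigma,O_1,O$ independent and $O_1,O$ Haar distributed. In probability, $\|\Sigma\|\to2$ and $\|\Sigma\|_F^2/n\to1$. Edelman's theorem [Ed] states that the least singular value satisfies

$$\mathbb P(n\sigma_{\min}>\tau)\longrightarrow e^{-\tau-\tau^2/2}.$$

Let $e=(1,\dots,1)^\top/\sqrt n$. By rotation invariance, $1/|M^{-1}e|$ has the law of the distance from one row of $M$ to the span of the others. Hence $|M^{-1}e|=\sqrt n/|\mathcal N|$, with $\mathcal N$ standard normal.

Given $\Sigma$, the variable $|M^{-1}e|^2$ has mean $\|\Sigma^{-1}\|_F^2/n$, and its second moment is at most three times the square of its mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $\frac1{12}$. So $\|\Sigma^{-1}\|_F/n$ is bounded in probability, and hence so is $\|\Sigma^{-1}\|_F/\|\Sigma^{-1}\|$.

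In models 1 and 2, Lemma 4.3 now applies and gives $r\sim\delta/\sigma_{\min}$.

In model 3, direct inversion gives $E=\varrho\,(I/n-ee^\top)$ with $\varrho\sim1-Q$. Thus

$$\Delta=\varrho\left(I/n-(M^\top e)(M^{-1}e)^\top\right).$$

Since $|M^\top e|\to1$, both $r$ and $\|\Delta\|_F$ are asymptotic to $\varrho\sqrt n/|\mathcal N|$. The left side of (A) is at most $\varrho^2\|M\|(|M^{-1}e|+\|M^{-1}\|/n)$, which has order $\varrho^2\sqrt n$. So (A) holds.

In all three models, $r/r_*$ therefore converges in law to $\tau/S$, where $S$ is a positive random variable with continuous tail function $p$. If $\tau<\infty$, then $Q\to1$ and (B) holds. All the assertions now follow from Theorem 3.1. □

*Proof of Theorem 4.2.* The quantities $r$, $\|\Delta\|_F$ and the left side of (A) are unchanged when $C$ is replaced by $C^{-1}$. So we may apply Lemma 4.3 with $\Sigma=\operatorname{diag}(j^{\alpha/2})$. Its hypotheses hold, because $\sum_{j\le n}j^{-\alpha}=o(\sqrt n)$. With (6), we get

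$$r\sim\frac{\delta\,n^{\alpha/2}}{\sqrt{\alpha+1}}\sim r_*\left(\frac n{n_c}\right)^{\alpha/2},$$

and Theorem 3.1 applies. □

## 5 Constructing the attractor

This section proves Theorem 3.1(a). The main difficulty is stability. The rates in (2) are spread over an unbounded range, and we must exclude oscillatory instabilities all the way up to $r_*$. Constants may now depend on $r_\infty$.

**Step 1: An explicit model of the equilibrium.** If $G-I$ has small rows and a negligible diagonal, then $\Phi(G)$ is close to $I+\beta(G-I)$. This suggests replacing (3) by

$$Z_0^\top\Phi_0=I+\Delta_0,\qquad\Phi_0=I+\beta Y_0,\qquad Y_0=Z_0-I. \tag{7}$$

This is an algebraic Riccati equation. Willems's frequency criterion for such equations [W] suggested the form of (4), but we will solve (7) directly.

Put $b=1-1/\beta$, so that $\beta b^2=2c$. For $w\in[1/\beta,1)$, define $h=(\beta w)^{-1/2}$, and define $\theta\in[0,\pi/2)$ by $b\cos\theta=h(1-w)$. Let

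$$Z(w)=\begin{pmatrix}h\cos\theta&-wh\sin\theta\\ h\sin\theta&b+wh\cos\theta\end{pmatrix}.$$

Multiplication gives $\det Z(w)=h^2$ and

$$Z(w)^\top\,\beta\,(Z(w)-bI)=\begin{pmatrix}1&0\\ \sigma&1\end{pmatrix},\qquad\sigma=(\beta-1)h(1+w)\sin\theta .$$

Since $(1-w)^2/w=2c\cos^2\theta$, we have $\sigma^2=4c\sin^2\theta\,(2+c\cos^2\theta)$. As $w$ increases from $1/\beta$ to $1$, the angle $\theta$ increases from $0$ to $\pi/2$. Because $c<2$, the number $\sigma$ increases from $0$ to $r_*$. Also $Z(1/\beta)=I$ and $\|Z(w)-I\|\le K\sigma$.

Write $\Delta_0=\sum_l\sigma_lv_l'v_l^\top$ for the singular value decomposition. The $v_l$ lie in the range of $\Pi_-$, and the $v'_l$ in the range of $\Pi_+$. Let $w_l$ correspond to $\sigma_l$. For large $n$, all the $w_l$ lie in a fixed interval $J=[1/\beta,\bar w]$ with $\bar w<1$.

Let $Z_0$ act as $Z(w_l)$ in each basis $(v_l,v_l')$, and as the identity on the orthogonal complement of these planes. Then (7) holds, $Z_0$ and $Z_0^{-1}$ are bounded, and $\|Y_0\|_F\le K\|\Delta\|_F$.

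We will also need the matrix $\Lambda=Z_0^{-1}\Phi_0/\beta=I-bZ_0^{-1}$. Its block $\Lambda(w)$ has lower right entry $w$, determinant $w^2$ and trace $1+w^2-2cw$. Therefore

$$\det(\nu-\Lambda(w))=(\nu-w)^2+\kappa(w)\,w\nu,\qquad\kappa(w)=2c-\frac{(1-w)^2}{w}=2c\sin^2\theta. \tag{8}$$

Both roots have modulus $w$, since $0\le\kappa\le4$. So $\|\Lambda^j\|$ decays geometrically in $j$, uniformly in $n$.

For a complex symmetric matrix $D$, define an operator on matrices by

$$\mathcal K_DX=\beta^{-1}Z_0^{-\top}X^\top\Phi_0D .$$

With $\Gamma=\Lambda D$, a direct calculation gives

$$Z_0^\top\,\mathcal K_D^2X=\Gamma^\top(Z_0^\top X)\,\Gamma. \tag{9}$$

Taking $D=I$ and summing a Neumann series, we see that $I+\mathcal K_I$ has a uniformly bounded inverse, for both the operator norm and the Frobenius norm.

**Step 2: An approximate equilibrium.** Choose $a_n$ with $\mathbb E[a_ns_1f(a_ns_1)]=m$, and put $\beta_n=a_n^2\,\mathbb Ef'(a_ns_1)/m$. By (B), $a_n\to1$ and $\beta_n\to\beta$. We correct $Z_0$ to a solution $Z=Z_0+X$ of

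$$Z^\top(I+\beta_nY)=I+\Delta,\qquad Y=Z-I. \tag{10}$$

By (7), this equation is equivalent to

$$\beta Z_0^\top(I+\mathcal K_I)X=\Delta-\Delta_0-\beta X^\top X-(\beta_n-\beta)(Z_0+X)^\top(Y_0+X).$$

Lemma 3.2 and the contraction principle give a solution with $\|X\|=o(1)$. Taking Frobenius norms in the same equation gives $\|X\|_F\le K\|\Delta\|_F$. Hence $\|Y\|_F=o(n^{1/4})$. Taking traces in (10) gives

$$(1+\beta_n)\operatorname{tr}Y=-\beta_n\|Y\|_F^2.$$

We carry out this construction for $O=I$ and then conjugate by $O$. Thus $B$, $Y_0$ and $Y$ are fixed matrices conjugated by one Haar matrix. Let $y_i$ be the rows of $Y$. The fourth moments of a uniform unit vector give

$$\mathbb E\sum_i\left(Y_{ii}^2+|y_i|^4\right)\le\frac{(\operatorname{tr}Y)^2+2\|Y\|_F^2+3\|Y\|_F^4}{n}\longrightarrow0 .$$

Next, let $\Pi_\lambda$ be the spectral projection of $B$ on $(0,\lambda]$, and put

$$\varpi=\max_{i,\lambda}|Y_0^\top\Pi_\lambda e_i| .$$

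This is a maximum of at most $n^2$ terms. Each is a $K$-Lipschitz function of a uniform unit vector, with mean at most $\|Y_0\|_F/\sqrt n$. By concentration, $\varpi\to0$ in probability.

It now suffices to prove the conclusion, for all large $n$, along any sequence of matrices $O$ for which

$$\sum_i\left(Y_{ii}^2+|y_i|^4\right)\to0,\qquad\varpi\to0. \tag{11}$$

We fix such a sequence.

The derivative of $\varphi$ is $\mathbb E[f'(g\cdot s)ss^\top]$. By the inequalities of Hölder and Khintchine, it is Lipschitz in operator norm on bounded sets, uniformly in $n$. At $g=a_ne_i$ it is diagonal, and all its diagonal entries except the $i$-th equal $\mathbb Ef'(a_ns_1)$. Hence

$$\varphi\big(a_n(e_i+y_i)\big)=\frac m{a_n}(e_i+\beta_ny_i)+O\left(|Y_{ii}|+|y_i|^2\right).$$

Put $\mathcal F(G)=\Phi(G)-G^{-\top}N$ and $G_0=a_nZ$. By (10), $G_0^{-\top}N=(m/a_n)(I+\beta_nY)$. So (11) gives

$$\|\mathcal F(G_0)\|_F\to0. \tag{12}$$

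**Step 3: A scalar inequality.** For $\nu\ne0,w$, define

$$F(\nu,w)=\frac{\det(\nu-\Lambda(w))}{\nu(\nu-w)}.$$

Write $\omega=w/\nu$. By (8),

$$F=1-\omega+R\,(\omega-|\omega|^2),\qquad R=\frac{\kappa(w)}{|1-\omega|^2}\ge0. \tag{13}$$

**Lemma 5.1.** *For every $\nu_0\in\mathbb C\setminus\{0\}$ there are $\nu\in\{\nu_0,1/\nu_0\}$ and $\psi\in[0,\pi/2]$ such that $\nu\notin J$ and*

$$\operatorname{Re}\left(e^{-i\psi}F(\nu,w)\right)>0\qquad\text{for all }w\in J.$$

*Proof.* We may assume that $\nu_0=pe^{-i\alpha}$, with $p\ge1$ and $-\pi<\alpha\le\pi$. Put $k=\cos\alpha$. For $\nu=\nu_0$ we have $\omega=\rho e^{i\alpha}$, where $\rho=w/p<1$.

If $0\le\alpha<\pi$, take $\nu=\nu_0$ and $\psi=\alpha/2$. By (13), the real part is then $(1-\rho)(1+R\rho)\cos(\alpha/2)>0$.

For the other values of $\alpha$, we are done if $\nu=\nu_0$ and $\psi=0$ work. Suppose they do not. Then $1-\rho k\le R\rho(\rho-k)$ for some $w\in J$. This forces $\rho>k$ and $2c>\kappa(w)\ge\Theta(1/\rho)$, where

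$$\Theta(y)=\left(y+\frac1y-2k\right)\frac{y-k}{1-yk}=1-\frac ky+\frac{(y-k)^2}{1-yk}.$$

The first expression shows that $\Theta(1/\rho)\ge2-2k$. Since $\beta\le3$, we have $c\le1-1/\beta$. It follows that $k>1-c\ge1/\beta$, and so $-\pi/2<\alpha<0$.

The second expression shows that $\Theta$ increases on $[k,1/k)$. As $k<p<1/\rho<1/k$, we get $\Theta(p)<2c$. We also get $p<\beta k$, since otherwise

$$\Theta(p)\ge\Theta(\beta k)=1-\frac1\beta+\frac{k^2(\beta-1)^2}{1-\beta k^2}\ge2\left(1-\frac1\beta\right)\ge2c .$$

Now take $\nu=1/\nu_0$, which is not real, and $\psi=|\alpha|$. For any $w\in J$ we have $\omega=ye^{i\psi}$, with $y=wp<1/k$. By (13),

$$\operatorname{Re}\left(e^{-i\psi}F\right)=k-y+\kappa(w)\,\frac{1-yk}{y+1/y-2k}.$$

This is positive if $y<k$. For $y\ge k$, it is positive exactly when $\kappa(w)>\Theta(wp)$. On the interval $k/p\le w\le1$, consider

$$w\left[\kappa(w)-\Theta(wp)\right]=2cw-(1-w)^2-w+\frac kp-\frac{w(wp-k)^2}{1-wpk}.$$

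The last fraction is a product of nonnegative increasing convex functions, so the whole expression is concave. It is positive at $w=k/p$, because $\Theta(k)=0$ and $1/\beta<k/p<1$. It is positive at $w=1$, because $\Theta(p)<2c$. Hence it is positive throughout. □

**Step 4: Linear stability.** Put $\tilde\beta=\mathbb E[s_1^2f'(s_1)]\ge0$. Write $X_d$ for the diagonal part of a matrix $X$, and define

$$\mathcal JX=\beta X+(\tilde\beta-\beta)X_d+Z_0^{-\top}X^\top\Phi_0 .$$

**Lemma 5.2.** *There is $k_0>0$ such that, for all large $n$, all complex matrices $X$ and all $\mu$ with $\operatorname{Re}\mu\ge0$,*

$$\|\mathcal JX+\mu XB^{-1}\|_F\ge k_0\|X\|_F .$$

*Proof.* Suppose not. Then along a subsequence there are $\mu$ and $X$, with $\|X\|_F=1$, for which the left side tends to zero. By complex conjugation we may take $\operatorname{Im}\mu\ge0$.

Let $D=\mathsf p(B)$, where $\mathsf p(\lambda)=\beta\lambda/(\beta\lambda+\mu)$. On $(0,\infty)$ we have $|\mathsf p|\le1$ and $\int|\mathsf p'|\le\pi/2$. Put $b'=\tilde\beta/\beta-1$. Multiplying on the right by $D/\beta$ gives, in Frobenius norm,

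$$(I+\mathcal K_D)X+b'X_dD=o(1). \tag{14}$$

We first show that $I+\mathcal K_D$ has a uniformly bounded inverse along a further subsequence. For this purpose we may change $D$ by $o(1)$ in operator norm. By (9), it is enough to bound the inverse of $X\mapsto X-\Gamma^\top X\Gamma$, where $\Gamma=\Lambda D$. We may assume that one of two cases holds throughout. In each case we use block notation for a splitting $\mathbb C^n=V\oplus U$ into spectral subspaces of $B$, with all $v_l\in V$ and all $v_l'\in U$. The block $\Lambda_{UU}$ is then symmetric, with spectrum in $J$.

*Case 1: $|\mu|\ge\sqrt{\lambda_-\lambda_+}$.* Let $V$ be the range of $\Pi_-$. On $V$ we have $D=o(1)$, and we replace it there by zero. Then $\Gamma$ is block triangular, with diagonal blocks $0$ and $\Lambda_{UU}D_U$. The latter has norm at most $\bar w$. Hence $\|\Gamma^j\|\le K\bar w^j$, and a Neumann series gives the bound.

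*Case 2: $|\mu|<\sqrt{\lambda_-\lambda_+}$.* Let $U$ be the range of $\Pi_+$. On $U$ we have $D=I+o(1)$, and we replace it there by $I$. On $V$ we have $D_V^{-1}=I+S$, where $S=\mu B_V^{-1}/\beta$.

Fix $\nu_0\ne0$, and take $\nu$ and $\psi$ from Lemma 5.1. Let $\mathsf F$ be the normal operator on $V$ that equals $F(\nu,w_l)$ on $v_l$, and $F(\nu,1/\beta)$ on the orthogonal complement of the $v_l$. The block $\nu-\Lambda_{UU}$ of $\nu-\Gamma$ has a uniformly bounded inverse. Its Schur complement is

$$\nu-\left[\Lambda_{VV}+\Lambda_{VU}(\nu-\Lambda_{UU})^{-1}\Lambda_{UV}\right]D_V=\nu\left[I-(I-\mathsf F)D_V\right]=\nu(S+\mathsf F)D_V .$$

Since $\mu$ lies in the closed first quadrant, $e^{-i\psi}S$ has nonnegative Hermitian part. By Lemma 5.1 and the compactness of $J$, the Hermitian part of $e^{-i\psi}\mathsf F$ is bounded below by a positive constant. So $(S+\mathsf F)^{-1}$ is uniformly bounded, and therefore so is

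$$D_V^{-1}(S+\mathsf F)^{-1}=I+(I-\mathsf F)(S+\mathsf F)^{-1}.$$

Hence $(\nu-\Gamma)^{-1}$ is bounded uniformly in $n$.

Let $\mathcal S$ be the spectrum of the direct sum of the matrices $\Gamma$ over our subsequence. We have shown that $\mathcal S$ never contains both $\nu_0$ and $1/\nu_0$. On the Hilbert sum of the matrix spaces, left multiplication by the $\Gamma^\top$ and right multiplication by the $\Gamma$ are commuting bounded operators, each with spectrum $\mathcal S$. The spectrum of a product of commuting operators lies in the product of their spectra [R, Theorem 11.23]. So $1$ is not in the spectrum of their product, which is the required bound.

It remains to treat the diagonal term in (14). Let $\mathcal K^0X=\beta^{-1}X^\top D$, an operator of norm at most $1/\beta$, and put

$$X'=-b'(I+\mathcal K^0)^{-1}(X_dD).$$

The $l$-th term of the Neumann series for $X'$ is $\pm b'\beta^{-l}D^jX_dD^k$, with $j+k=l+1$. Summation by parts over the spectrum of $B$ gives $|e_i^\top D^kY_0|\le(1+2k)\varpi$. Since $X_d$ is diagonal, it follows that $\|X_dD^kY_0\|_F\le(1+2k)\varpi$. Summing the series, we get

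$$\|X'Y_0\|_F+\|X'^\top Y_0\|_F\le K\varpi\to0 .$$

Now $Z_0^{-\top}-I=-Z_0^{-\top}Y_0^\top$ and $\Phi_0-I=\beta Y_0$. Hence $(\mathcal K_D-\mathcal K^0)X'=o(1)$. By (14), $(I+\mathcal K_D)(X-X')=o(1)$, and so $\|X-X'\|_F\to0$.

The definition of $X'$ can be rewritten as

$$\beta X'+X'^\top+(\tilde\beta-\beta)X_d+\mu X'B^{-1}=0 .$$

Take the real part of the Frobenius product with $X'$. The last term contributes a nonnegative amount, and $X_d=X'_d+o(1)$. We obtain

$$(\beta-1)\|X'-X'_d\|_F^2+(1+\tilde\beta)\|X'_d\|_F^2\le o(1).$$

This contradicts $\|X'\|_F\to1$. □

**Step 5: The exact equilibrium.** The derivative of $\mathcal F$ is

$$\mathcal F'(G)X=\Phi'(G)X+G^{-\top}X^\top G^{-\top}N .$$

Consider the Frobenius ball of radius $\|\mathcal F(G_0)\|_F^{1/2}$ about $G_0$. By (11) and (12), every $G$ in this ball has rows $e_i+o(1)$, uniformly in $i$. Also $G=Z_0+o(1)$ and $G^{-\top}N=\Phi_0+o(1)$ in operator norm. The map $\Phi$ acts row by row, and $\varphi'(e_i)=\beta I+(\tilde\beta-\beta)e_ie_i^\top$. So throughout the ball, $\mathcal F'(G)=\mathcal J+o(1)$ as an operator for the Frobenius norm.

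By Lemma 5.2 with $\mu=0$, the operator $\mathcal J^{-1}$ is bounded. For large $n$, the map $G\mapsto G-\mathcal J^{-1}\mathcal F(G)$ is therefore a contraction of the ball into itself. Its fixed point $G$ is an equilibrium of (2), and $W=GM^{-1}$ is $o(1)$-separating.

Equation (2) is $\dot G=-\mathcal F(G)B$. An eigenvalue $\mu$ of its linearization satisfies $\mathcal F'(G)X+\mu XB^{-1}=0$ for some $X\neq0$. For large $n$, Lemma 5.2 excludes $\operatorname{Re}\mu\ge0$. Thus $W$ is a hyperbolic attractor.

Finally, $\|G-Z_0\|\to0$. If $r_\infty=0$, then $\|Z_0-I\|\to0$ and the angle tends to zero. If $r_\infty>0$, a unit vector with $|\Delta v|=r$ lies within $o(1)$ of the span of those $v_l$ for which $\sigma_l=r_\infty+o(1)$. Since $Z_0v_l=h_l(\cos\theta_l\,v_l+\sin\theta_l\,v_l')$, formula (5) follows from Step 1. This completes the proof of Theorem 3.1. □

## 6 Discussion and conclusions

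In Eigen's model, the length of a sequence that selection can maintain is inversely proportional to the error rate. Theorem 4.1 gives the same law for infomax networks with Gaussian mixing and short-range leaks. A large mixing matrix has directions of very small variance, and the network can learn them only by amplifying them. Leaks from the strong directions are amplified with them.

Formula (5) describes the approach to the catastrophe. As $r$ rises to $r_*$, the response to the most affected pattern of sources turns through a right angle, although each single neuron still looks almost perfect. The network remains stable during the whole turn. At the right angle, the separating equilibrium ceases to exist.

The geometry of the leaks acts in an unexpected direction. For the single neuron of [X], localized leaks were the mildest. Here, with Gaussian mixing, they allow sizes of order $(1-Q)^{-1}$, whereas leaks onto all synapses allow $(1-Q)^{-2}$. With the dependence $Q=q^n$ proposed in [X], these orders become $(1-q)^{-1/2}$ and $(1-q)^{-2/3}$. The threshold also remains random in the limit, because it is set by a fluctuating feature of $M^{-1}$. This offers an explanation for the wide scatter reported in [CA], although those simulations used small matrices with uniform entries.

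For the logistic rule, numerical evaluation gives $\beta\approx1.27$ and $r_*\approx0.48$. At $Q=0.99$, the limit formulas of Theorem 4.1 put the median critical size near $40$, $60$ and $1000$ in the three models. For a spectrum $1/j$ in model 1, Theorem 4.2 gives about $9000$. These figures are only illustrations, since we have not bounded the corrections at finite $n$.

Several questions remain open. Below the threshold, we have proved local attraction but not convergence from a random start. Above it, we have not shown that the rotation is periodic, or that individual neurons move far from their sources. For the logistic rule with $r_*<r\le\sqrt2$, we have excluded only separating equilibria.

**In conclusion:** for the averaged infomax rule and the input ensembles of Section 4, the size limit sought in [X] exists and has an explicit value. For both standard rules with Gaussian mixing, any fixed leak $0<1-Q\le\frac14$ in any of the three geometries leaves a large network, with probability tending to one, without any equilibrium.
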